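# Learning with Global Cost by Tracking the Empirical Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Even-Dar, Mannor and Mansour showed that online load balancing with i.i.d. losses admits logarithmic regret, for the makespan and for the $L_d$ norms. We give a short proof of their result, including its dependence on all parameters. Our algorithm chooses weights whose running average equals the optimal static allocation for the past losses. Its analysis compares the load of each machine directly with the load of that machine under the optimum in hindsight. The same argument covers both cost functions, whether or not the distribution is known. For an unknown distribution it improves the regret from $O(\log^2T\log\log T)$ to $O(\log T\log\log T)$.

## 1 Introduction

Suppose that a scheduler must split each of $T$ jobs among $N$ machines, and learns what a job costs on each machine only after splitting it. The scheduler is judged by a global function of the final loads, such as their maximum (the makespan) or their $L_d$ norm. Its regret is the amount by which this cost exceeds that of the best fixed split in hindsight.

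The problem was introduced in [2], where regret of order $\sqrt T$ was obtained against an adversary; see [6, 8] for refinements. For i.i.d. loss vectors with arbitrarily correlated coordinates, Even-Dar, Mannor and Mansour [3] obtained regret $O(\log T\log\log T)$ when the distribution is known and $O(\log^2T\log\log T)$ when it is not. We reprove this main result with a simpler algorithm and analysis. Their separate results on anytime regret and on the least loaded machine rule are not treated here.

An example from [3] shows the idea. There are two machines, and each loss vector is $(0,1)$ or $(1,0)$ with equal probability. If $(0,1)$ occurs $T/2+\Delta$ times, the best fixed split for the makespan is $(1/2+\Delta/T,\,1/2-\Delta/T)$. Relative to the even split, it moves a total weight of $\Delta$ to the first machine. A unit of weight has the same expected cost whenever it is placed. An online scheduler can therefore move this weight late, once it has seen most of $\Delta$. It should aim to get the *total weight* of each machine right, while keeping its weights nearly constant.

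The proof in [3], which is the only earlier one we know, compares each phase with that phase's own optimum. Aiming at the total weight removes three parts of that proof.

- There are no per-phase optima to recombine, so the concavity of the optimal cost, imported in [3] from [2], is not needed.
- There are no base weights to estimate, so an unknown distribution needs no outer layer of restarts and no second analysis.
- One multiplicative estimate (Claim 2) replaces the separate perturbation bounds for the two cost functions. It also replaces the lower bounds on the weights that were used to ensure feasibility.

Several ingredients come from earlier work. From [3] we take the shrinking phases, the telescoping corrections, and the observation that two errors of order $n^{-1/2}$ multiply to a constant cost over $n$ steps. In online resource allocation, doubling update times appear in [1] and updates at successive midpoints in [5]. A schedule concentrated at both ends of the horizon appears in [7]. Section 5.1 exploits the smoothness of the $L_d$ norm, and smoothness is a familiar source of fast rates (see, e.g., [9]).

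## 2 Model

Let $N,T\ge2$. The horizon $T$ is given to the scheduler. At time $t$ it picks a probability vector $\alpha_t$ over the $N$ machines, and then observes $\ell_t\in[0,1]^N$. The vectors $\ell_t$ are i.i.d. with mean $p$, and $p_{\min}=\min_i p(i)>0$. The scheduler is given $p$ in the *known distribution* model, and is not given it in the *unknown distribution* model.

Fix $1<d\le\infty$ and write $\|\cdot\|$ for the $L_d$ norm. Put $\lambda=d/(d-1)$. The makespan is the case $d=\infty$, $\lambda=1$. The product $\odot$, absolute values of vectors, and inequalities involving vectors are all coordinatewise. Let
$$L_t=\frac1t\sum_{s\le t}\ell_s,\qquad C^*(x)=\min_\alpha\|\alpha\odot x\|,$$
where the minimum is over probability vectors. The regret, measured in total rather than average load, is
$$R_T=\max\Big\{\Big\|\sum_{t\le T}\alpha_t\odot\ell_t\Big\|-T\,C^*(L_T),\ 0\Big\}.$$
Each step adds a load vector of norm at most 1, so $R_T\le T$.

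Fix $\delta\in(0,1)$ and let $\Lambda=\log(N\log T/\delta)$, with $\log$ in base 2. Throughout, $O(\cdot)$ hides only absolute constants. The result of [3] is that regret of the following orders can be guaranteed with probability at least $1-\delta$.

| Cost | Distribution | Regret | In [3] |
|---|---|---|---|
| Makespan | known | $\Lambda\big(\log T/(Np_{\min}^4)+1/p_{\min}^{10}\big)$ | Theorem 9 |
| Makespan | unknown | $\Lambda\big(\log^2T/p_{\min}^4+\log T/p_{\min}^{10}\big)$ | Theorem 17 |
| $L_d$ | known | $\Lambda\big(\lambda\log T/(Np_{\min}^{4\lambda})+\lambda^2/p_{\min}^{10\lambda}\big)$ | Theorem 20 |
| $L_d$ | unknown | $\Lambda\big(\lambda\log^2T/p_{\min}^{4\lambda}+\lambda^2\log T/p_{\min}^{10\lambda}\big)$ | Theorem 21 |

The formula for the static optimum is from [2]. We include its proof.

**Claim 1** *For $x>0$ we have $C^*(x)=\big(\sum_jx(j)^{-\lambda}\big)^{-1/\lambda}$, and this is attained by*
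$$\alpha^*(x)(i)=\frac{x(i)^{-\lambda}}{\sum_jx(j)^{-\lambda}}.$$
*In particular, $C^*(x)\le N^{-1/\lambda}$ if $x\le1$.*

**Proof:** Let $c=(\sum_jx(j)^{-\lambda})^{-1/\lambda}$. Hölder's inequality gives $1=\sum_i\alpha(i)x(i)\cdot x(i)^{-1}\le\|\alpha\odot x\|/c$. For $\alpha=\alpha^*(x)$ we have $\alpha(i)x(i)=c\,\alpha(i)^{1/d}$, so equality holds. ■

**Claim 2** *If $x>0$ and $|y-x|\le\epsilon x$ with $\lambda\epsilon\le1/4$, then $y>0$ and $|\alpha^*(y)-\alpha^*(x)|\le4\lambda\epsilon\,\alpha^*(x)$.*

**Proof:** We have $y\ge(1-\epsilon)x>0$. In passing from $x$ to $y$, the numerator and the denominator of $\alpha^*$ each change by a factor in $[(1+\epsilon)^{-\lambda},(1-\epsilon)^{-\lambda}]$. Their ratio changes by a factor in $[\rho,1/\rho]$, where
$$\rho=\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^\lambda\ge(1-2\epsilon)^\lambda\ge1-2\lambda\epsilon.$$
Since $\lambda\epsilon\le1/4$, this also gives $1/\rho\le1+4\lambda\epsilon$. ■

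Our only probabilistic tool is the following.

**Lemma 3 (Hoeffding [4])** *(a) Let $Z_1,\dots,Z_T\in[0,1]$ be independent. For real $c_1,\dots,c_T$ and $\beta>0$,*
$$\Pr\Big[\Big|\sum_sc_s(Z_s-\mathbb EZ_s)\Big|>\beta\Big(\sum_sc_s^2\Big)^{1/2}\Big]\le2e^{-2\beta^2}.$$
*(b) If $|Z|\le\epsilon$, then $\mathbb Ee^{\theta Z}\le e^{\theta\mathbb EZ+\theta^2\epsilon^2/2}$ for every real $\theta$.*

## 3 A Tracking Algorithm for Load Balancing

### 3.1 Overview

The algorithm works in phases. At the start of a phase it computes the static optimum for all losses seen so far. It then plays the vector that would bring its average weight to that optimum by the end of the phase. The phases first double in length, as the data accumulate, and then halve, as the time left for corrections runs out.

We split the excess load of a machine into a mean part and a noise part. The mean part telescopes. In a phase of length $n$, the noise part is $n$ times the product of a weight error and a sampling error, each of order $n^{-1/2}$.

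### 3.2 The Tracking Algorithm

Let $h\ge0$ be the largest integer with $3\cdot2^h\le T+2$. Divide the horizon into $m=2h+1\le2\log T+1$ phases, whose lengths $n_1,\dots,n_m$ are
$$1,\,2,\,4,\,\dots,\,2^{h-1},\ M,\ 2^{h-1},\,\dots,\,4,\,2,\,1.$$
Here $M=T+2-2^{h+1}$, so $2^h\le M<4\cdot2^h$. Phase $k$ ends at time $t_k=n_1+\dots+n_k$, and $t_0=0$.

Let $a_k=\alpha^*(L_{t_k})$. If $k\le0$, or if $L_{t_k}$ has a zero coordinate, let $a_k$ be uniform. Throughout phase $k$ the algorithm plays
$$w_k=\frac{t_k\,a_{k-1}-t_{k-1}\,a_{k-2}}{n_k}\tag{1}$$
if $w_k\ge0$, and plays the uniform vector otherwise. The coordinates of $w_k$ sum to 1, and $w_k$ depends only on earlier phases. The algorithm uses neither $p$ nor $\delta$.

**Claim 4** *The phases have the following properties.*

- **P1** *Adjacent lengths differ by a factor of at most 8.*
- **P2** *$\min\{t_k,\,T-t_{k-1}\}\le2n_k$ for every $k$.*
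- **P3** *If $1<A<T/4$, the phases of length at least $A$ form a nonempty interval $u,\dots,v$ with $1<u\le v<m$. The other phases have total length less than $4A$.*

**Proof:** P1 is immediate. Since $1+2+\dots+2^{j-1}<2^j$, every phase is longer than all earlier phases together or than all later phases together. This gives P2. The middle phase is longer than each of these totals, so $M>T/3>A$. On each side of it, the lengths below $A$ are the initial powers of two, which sum to less than $2A$. This gives P3. ■

### 3.3 Analysis of the Tracking Algorithm

Let $q_k$ be the average loss vector in phase $k$, and set
$$\beta=\sqrt{\tfrac12\ln(4mN/\delta)},\qquad A=(140\,\lambda\beta/p_{\min})^2.$$

**Definition 5** *The loss sequence is **typical** if, for every $k$,*
$$|q_k-p|\le\frac\beta{\sqrt{n_k}},\qquad|L_{t_k}-L_T|\le\beta\sqrt{\frac1{t_k}-\frac1T},\qquad|L_T-p|\le\frac\beta{\sqrt T}.$$

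**Claim 6** *The loss sequence is typical with probability at least $1-\delta$.*

**Proof:** We have $L_t-L_T=\sum_sc_s\ell_s$, with $c_s=1/t-1/T$ for $s\le t$ and $c_s=-1/T$ for $s>t$. Here $\sum_sc_s=0$ and $\sum_sc_s^2=1/t-1/T$. Thus Lemma 3(a) applies to all three conditions. The second is trivial for $k=m$, which leaves $2mN$ scalar inequalities. Each fails with probability at most $2e^{-2\beta^2}=\delta/(2mN)$. ■

Suppose that the sequence is typical and that $T>4A$. Then $L_T\ge p_{\min}/2$. Let $a=\alpha^*(L_T)$ be the optimum in hindsight, and let
$$E_k=t_k(a_{k-1}-a)$$
be the error in the total weight planned for the end of phase $k$. Equation (1) becomes
$$n_k(w_k-a)=E_k-E_{k-1}.\tag{2}$$

**Lemma 7** *If the sequence is typical, $T>4A$ and $n_k\ge A/8$, then $|E_k|\le\frac14\sqrt{An_k}\;a$.*

**Proof:** Since $A>8$, we have $k\ge2$. By P1, $t_k\le9t_{k-1}$. Together with P2 this gives
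$$t_k^2\Big(\frac1{t_{k-1}}-\frac1T\Big)=\frac{t_k}{t_{k-1}}\cdot\frac{t_k(T-t_{k-1})}T\le9\min\{t_k,T-t_{k-1}\}\le18n_k.$$
Using $L_T\ge p_{\min}/2$ and $32\sqrt{18}<140$, we obtain
$$|L_{t_{k-1}}-L_T|\le\frac{\beta\sqrt{18n_k}}{t_k}\le\epsilon L_T,\qquad\text{where }\ \epsilon=\frac{\sqrt{An_k}}{16\lambda t_k}.$$
Since $t_k\ge n_k\ge A/8$, we have $\lambda\epsilon\le\sqrt8/16<1/4$. Claim 2 now gives $|E_k|\le4\lambda\epsilon t_k\,a=\frac14\sqrt{An_k}\,a$. ■

Summing over the phases gives the main theorem.

**Theorem 8** *For every $1<d\le\infty$, with probability at least $1-\delta$ the tracking algorithm has regret*
$$R_T=O\Big(\frac{\lambda\,\Lambda\log T}{N^{1/\lambda}\,p_{\min}^2}+\frac{\lambda^2\Lambda}{p_{\min}^2}\Big).$$

**Proof:** Note that $\beta^2=O(\Lambda)$. If $T\le4A$, the bound $R_T\le T$ suffices. So let $T>4A$ and, by Claim 6, assume that the sequence is typical. Take $u$ and $v$ from P3.

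For $u\le k\le v$, P1 gives $A/8\le n_{k-1}\le8n_k$. Apply Lemma 7 to $k$ and to $k-1$. Since $1+\sqrt8<4$,
$$|E_k-E_{k-1}|\le\sqrt{An_k}\;a\le n_ka.\tag{3}$$
By (2), $w_k\ge0$, so the algorithm plays $w_k$ in these phases. Its load in them exceeds that of the static allocation $a$ by
$$\sum_{k=u}^vn_k(w_k-a)\odot q_k=(E_v-E_{u-1})\odot p+\sum_{k=u}^v(E_k-E_{k-1})\odot(q_k-p).$$
We have $n_{u-1}<A$ and $n_v\le8n_{v+1}<8A$, so the first term is at most $A\,a$ by Lemma 7. By (3) and typicality, each term of the last sum is at most $\beta\sqrt A\,a$. The load from phases $u,\dots,v$ therefore lies between $0$ and
$$T\,a\odot L_T+(A+m\beta\sqrt A)\,a.$$
Fewer than $4A$ steps remain, and each adds at most 1 to the norm. Hence
$$R_T\le4A+(A+m\beta\sqrt A)\,\|a\|.$$
Finally, $\|a\|\le1$, and Claim 1 gives $\frac12p_{\min}\|a\|\le\|a\odot L_T\|\le N^{-1/\lambda}$. Thus
$$R_T\le5A+\frac{280\,\lambda m\beta^2}{N^{1/\lambda}p_{\min}^2}.\qquad■$$

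## 4 Makespan

Taking $\lambda=1$ in Theorem 8 covers the known and the unknown distribution together.

**Corollary 9** *For the makespan, with probability at least $1-\delta$ the tracking algorithm has regret*
$$O\Big(\frac{\Lambda\log T}{Np_{\min}^2}+\frac{\Lambda}{p_{\min}^2}\Big).$$

Since $p_{\min}\le1$, this implies the bounds of Theorems 9 and 17 of [3].

## 5 $L_d$ norm

### 5.1 Known distribution

The bound of [3, Theorem 20] has a factor $1/N$ where Theorem 8 has $N^{-1/\lambda}=N^{1/d}/N$. These agree if the cost is scaled so that $(1,\dots,1)$ has cost 1, as the generic analysis in [3, Theorem 7] assumes.

The stated bound can also be attained for the unscaled norm. For $d\ge N$ it follows from Theorem 8, because $N^{1/d}\le2$. For smaller $d$ a static allocation suffices, and its regret is dominated by the second term of that bound.

**Theorem 10** *Let $1<d\le N$. With probability at least $1-\delta$, playing $b=\alpha^*(p)$ at every step has regret at most $3\lambda\ln(2N/\delta)/p_{\min}^2$.*

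**Proof:** Let $\epsilon=\sqrt{2\ln(2N/\delta)/(Tp_{\min}^2)}$. We must show that $R_T\le\frac32\lambda T\epsilon^2$. Since $R_T\le T$, we may assume $\epsilon\le1$. By Lemma 3(a), with probability at least $1-\delta$ we have $|L_T-p|\le\epsilon p/2$. Then $L_T(i)=p(i)e^{x_i}$ with $|x_i|\le\epsilon$.

Let $c=C^*(p)$ and $\bar x=\sum_ib(i)x_i$. As in Claim 1, $b(i)p(i)=c\,b(i)^{1/d}$ and $p(i)^{-\lambda}=b(i)c^{-\lambda}$. Apply Lemma 3(b) to $x_i$, with $i$ drawn from $b$:
$$\|b\odot L_T\|=c\Big(\sum_ib(i)e^{dx_i}\Big)^{1/d}\le c\,e^{\bar x+d\epsilon^2/2},$$
$$C^*(L_T)=c\Big(\sum_ib(i)e^{-\lambda x_i}\Big)^{-1/\lambda}\ge c\,e^{\bar x-\lambda\epsilon^2/2}.$$
Since $d+\lambda=d\lambda$, it follows that $C^*(L_T)\ge(1-d\lambda\epsilon^2/2)\,\|b\odot L_T\|$. Also $\|b\odot L_T\|\le\frac32c\le\frac32N^{-1/\lambda}$. Hence $R_T\le\frac34\lambda T\epsilon^2\cdot dN^{-1/\lambda}$. As $d\le N$, we have $dN^{-1/\lambda}\le d^{1/d}\le2$. ■

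### 5.2 Unknown distribution

The tracking algorithm does not use $p$, so Theorem 8 applies directly. Since $N^{1/\lambda}\ge1$, $\lambda\ge1$ and $p_{\min}\le1$, it implies the bound of [3, Theorem 21] with a factor of $\log T$ to spare. This establishes all four bounds listed in Section 2.
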